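\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vA}{\mathbf{A}}\newcommand{\vG}{\mathbf{G}}\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}\newcommand{\vP}{\mathbf{P}}\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vR}{\mathbf{R}}\newcommand{\vS}{\mathbf{S}}\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}\newcommand{\vX}{\mathbf{X}}\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}\newcommand{\va}{\mathbf{a}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}\newcommand{\vs}{\mathbf{s}}\newcommand{\vx}{\mathbf{x}}
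\newcommand{\vz}{\mathbf{z}}\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\VL}{\mathcal{V}_{\mathcal{L}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Local Speed Limit for Momentum Methods\\ with Control-Variate Neighbor Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control-variate neighbor sampling makes minibatch training of graph convolutional networks (GCNs) affordable, at the price of a biased gradient. Noel, Mancino-Ball and Xu combined it with Adam-type updates and proved convergence. We determine how much such updates can accelerate it for smooth two-layer GCNs with a convex loss, near a nondegenerate minimizer. The bias turns out to act as a drag force. On a fully labeled regular graph with large batches, halving the excess loss from the worst starting direction takes $\Theta(\sqrt\kappa+r/p)$ iterations. Here $\kappa$ is a condition number, $p$ is the probability that a stored embedding is refreshed, and $r$, assumed to exceed an absolute constant, compares sampling variance with curvature. The lower bound covers every adaptive preconditioner that meets explicit stepsize and decay conditions, and Heavy-Ball SGD attains it. On an explicit GCN the bound is $\Theta(\kappa)$ \emph{epochs}, while $O(\sqrt\kappa)$ \emph{iterations} suffice without neighbor sampling. On that GCN, every time-invariant linear momentum rule with scalar coefficients has local rate at least $1-O(1/\kappa)$ per epoch, whatever its memory, stepsize and batch size. For large batches, a rule of period two that uses the same gradients recovers $O(\sqrt\kappa)$ iterations.
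\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{KW} computes the representation of a node from those of its neighbors, so even a small minibatch can depend on much of the graph. Neighbor sampling \cite{HYL} reduces this cost but changes the objective. The control variate estimator (CVE) of Chen, Zhu and Song \cite{CZS} stores a past embedding for each node and samples only the change since it was stored. Its bias vanishes when the weights stop moving.

Noel, Mancino-Ball and Xu \cite{NMX} feed the CVE gradient to Adam-type optimizers in order to speed up training. They bound the bias by $O(J\alpha)$, where $\alpha$ is the stepsize and $J$ is the number of iterations per epoch. From this they obtain an $O(1/\sqrt T)$ stationarity rate for Heavy-Ball SGD, AMSGrad and AdaGrad. The same rate holds for SGD, so their theorems leave open whether momentum accelerates CVE training.

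The most favorable place to look for acceleration is near a nondegenerate minimizer, with batches large enough to make noise negligible. With exact gradients, both the heavy-ball method \cite{Pol} and Adam \cite{DJR} improve the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ there. We show that the CVE can remove this gain and add a factor $J$. The reason lies in the direction of the bias. The forward and backward passes share one neighbor sample, and their correlation pulls the weights toward the values at which the history was recorded. This pull does not average out over a batch.

\subsection{Contributions}

All results concern smooth two-layer GCNs with a loss that is convex in the network output, near a nondegenerate minimizer. They need a balance condition on the sampler. It holds for the sampler of \cite{NMX} on fully labeled regular graphs, and for independent neighbor sampling on every graph.

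First, we identify an explicit \emph{drag number} $\theta_T$ that, together with $\kappa$, decides for each instance whether $T$ large-batch iterations are enough. If $\theta_T$ or $\kappa/T^2$ is at least $24$, there is a starting direction from which no admissible Adam-type method reduces the excess loss by more than half (Theorem~\ref{thm:lower}). Admissibility limits the stepsizes and the decay of the preconditioner, but it allows adaptivity and the accelerated heavy-ball tuning. Conversely, Heavy-Ball SGD reduces the average excess loss to a fraction $\theta_T+9\sqrt\kappa/T$ of its initial value (Theorem~\ref{thm:upper}). At interpolating minimizers, a lower bound in terms of $\theta_T$ holds in expectation for every batch size and all fixed hyperparameters (Theorem~\ref{thm:any}).

Second, we construct a GCN on a union of cycles for which the large-batch complexity is $\Theta(J\kappa)$, against $O(\sqrt\kappa)$ without neighbor sampling. On this network, no time-invariant linear momentum rule with scalar coefficients has a local rate better than $1-O(1/(J\kappa))$, with no restriction on those coefficients (Theorem~\ref{thm:example}).

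Third, we show that the limit comes from the form of the optimizer. When refresh probabilities are equal and batches are large, holding each iterate for two iterations cancels the drag and gives $O(\sqrt\kappa)$ iterations (Theorem~\ref{thm:two}).

\subsection{Notation}

We view the weights $\vW$ as a vector in $\mathbb R^N$. Products ($\odot$), quotients, powers and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For $\vR\succeq0$ we write $\ip{\vx}{\vz}_{\vR}=\vx^\top\vR\vz$ and $\|\vx\|_{\vR}^2=\ip{\vx}{\vx}_{\vR}$.

\subsection{Outline}

Section~\ref{sec:form} describes the training problem and the algorithm, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} gives the bounds for general instances. Section~\ref{sec:example} treats the example, and Section~\ref{sec:conc} concludes. Supporting lemmas are proved in Appendix~\ref{app}.

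\section{Formulation of GCN Training and the Algorithm}\label{sec:form}

Consider an undirected graph with $n$ nodes, feature matrix $\vX$ and labeled set $\VL$. Let $\cN_v$ consist of $v$ and its neighbors, and put $d_{\max}=\max_v|\cN_v|$. The normalized adjacency matrix has $\vP[v,u]=(|\cN_v||\cN_u|)^{-1/2}$ for $u\in\cN_v$ and zeros elsewhere. A two-layer GCN with weights $\vW=(\vW^{(0)},\vW^{(1)})$ and its training loss are
\[
\vh_u(\vW)=\sigma\big((\vP\vX\vW^{(0)})[u,:]\big)^\top,\quad
\vz_v(\vW)=\vW^{(1)\top}\sum_u\vP[v,u]\vh_u(\vW),\quad
F(\vW)=\frac1{|\VL|}\sum_{v\in\VL}f(y_v,\vz_v(\vW)).
\]
The readout is absorbed into $f$. Two layers is the depth used in all experiments of \cite{NMX}.

\subsection{Neighbor Sampling and the Control Variate Estimator}

Each iteration draws $B\le|\VL|$ labeled nodes uniformly with replacement. An epoch is $J=|\VL|/B$ iterations. The iteration also draws a sparse matrix $\widehat\vP$ with mean $\vP$. The \emph{fixed-size sampler} of \cite{NMX} picks a uniform $D$-element subset of $\cN_v$ and sets $\widehat\vP[v,u]=|\cN_v|\vP[v,u]/D$ on it. (We count $v$ in $\cN_v$ so that the diagonal is unbiased too.)

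Node $u$ is \emph{refreshed}, meaning that its current embedding is stored, if $u$ is in the batch or $\widehat\vP[v,u]\neq0$ for some $v$ in the batch. Let $p_u$ be the probability of this event. We initialize the history with the exact embeddings $\vh_u(\vW_1)$. The first layer has no sampling error, because its input never changes. Hence the embedding of $u$ in storage at iteration $t$ is $\vh_u(\vW_{\iota(u,t)})$, where $\iota(u,t)$ is the last iteration before $t$ that refreshed $u$, or $1$ if there is none.

With $\Xi=\widehat\vP-\vP$, the CVE loss of node $v$ is
\begin{equation}\label{eq:ell}
\ell_v\big(\vW,(\overline\vW_u)_{u\in\cN_v}\big)=f\Big(y_v,\ \vz_v(\vW)+\vW^{(1)\top}\sum_u\Xi[v,u]\big(\vh_u(\vW)-\vh_u(\overline\vW_u)\big)\Big).
\end{equation}
The stochastic gradient $\vG_t$ is the batch average of $\nabla_{\vW}\ell_v\big(\vW_t,(\vW_{\iota(u,t)})_u\big)$, where only the first argument is differentiated.

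\subsection{Adam-type Methods with CVE}

Algorithm 1 of \cite{NMX} takes $\alpha>0$, $\beta_1\in[0,1)$ and $\vM_0=\mathbf 0$, and performs
\begin{equation}\label{eq:alg}
\vM_t=\beta_1\vM_{t-1}+(1-\beta_1)\vG_t,\qquad
\vV_t=h_t(\vG_1,\dots,\vG_t)>0,\qquad
\vW_{t+1}=\vW_t-\alpha\vM_t/\sqrt{\vV_t}.
\end{equation}
It returns one of $\vW_1,\dots,\vW_T$ uniformly at random.

\section{Related Works}\label{sec:related}

Training with historical embeddings is analyzed in \cite{CZS,CRM,GAS,GFM,LMC,NMX}. These works give upper bounds, obtained by controlling the norm of the staleness error. The lower bound of \cite{ACD}, with which \cite{NMX} compares its rate, concerns unbiased oracles for general functions and does not involve a history. We know of no earlier lower bound on the iteration complexity of CVE training. The bias caused by using one sample in both a residual and its derivative is familiar from reinforcement learning \cite{Bai}.

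Momentum is known to lose acceleration for other reasons. Small-batch noise is one \cite{KNJK}, and large batches remove it on least-squares problems \cite{BCW}. Cycling on nonquadratic functions is another \cite{GTD}, and it does not affect the local rate at a nondegenerate minimizer of a smooth loss. The closest result is that of G\"urb\"uzbalaban et al.\ \cite{GRAB}, who show that the heavy-ball method does not accelerate on quadratics under a fixed gradient delay. A delayed gradient has error equal to \emph{minus} the Hessian times the recent displacement, which resembles extra momentum \cite{MZHR}. The CVE error has the opposite sign, and its matrix can be large in directions where the Hessian is small.

Our energy argument draws on Lyapunov functions for Adam \cite{BB} and on the multipliers used to analyze momentum methods \cite{LRP}. Lower bounds for linear optimizers through analytic functions appear in \cite{WCJG} and the work cited there. The use of omitted values comes from simultaneous stabilization \cite{Blo}. Periodic controllers can outperform time-invariant ones \cite{KPT}, although with exact gradients they do not beat the heavy-ball rate \cite{WCJG}. Our period-two rule is a Richardson extrapolation.

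\section{Complexity Results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}[smoothness]\label{as:smooth}
The functions $\sigma$ and $f(y,\cdot)$ are $C^3$, and $f(y,\cdot)$ is convex. The point $\vW^*$ satisfies $\nabla F(\vW^*)=\mathbf0$ and $\vQ:=\nabla^2F(\vW^*)\succ0$.
\end{assumption}

\begin{assumption}[balanced sampling]\label{as:samp}
All batch draws and all rows of $\widehat\vP$ are independent, with the same laws in every iteration. Moreover $\EE\widehat\vP=\vP$ and $0\le\widehat\vP\le d_{\max}\vP$ entrywise. If $v\in\VL$ and $\EE\big[\Xi[v,u]\,\Xi[v,u']\big]\ne0$, then $p_u=p_{u'}$.
\end{assumption}

The fixed-size sampler satisfies Assumption~\ref{as:samp} on every fully labeled regular graph. There all $p_u$ equal one number $p$, and $1/(2J)\le p\le(D+1)/J$. On an arbitrary graph, the assumption holds if each $u\in\cN_v$ is kept independently with probability $\min\{1,D/|\cN_v|\}$ and reweighted.

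Let $\vA_u$ be the Jacobian at $\vW^*$ of $\vW\mapsto\vW^{*(1)\top}\vh_u(\vW)$, and let $\Lambda_v=\nabla^2_{\vz}f(y_v,\vz_v(\vW^*))\succeq0$. For each positive value $p$ taken by the $p_u$, define
\[
\vS_p=\frac1{|\VL|}\sum_{v\in\VL}\EE\big[\vZ_{v,p}^\top\Lambda_v\vZ_{v,p}\big]\succeq0,\qquad
\vZ_{v,p}=\sum_{u:\,p_u=p}\Xi[v,u]\vA_u .
\]
Put $\vS=\sum_p\vS_p$, $\mu=\lambda_{\min}(\vQ)$, $L=\lambda_{\max}(\vQ+\vS)$ and $\kappa=L/\mu$. The \emph{drag matrix} and the \emph{drag number} at horizon $T$ are
\begin{equation}\label{eq:drag}
\Gamma_T=\sum_p\frac{\vS_p}{2+pT},\qquad \theta_T=\lambda_{\max}(\vQ^{-1}\Gamma_T).
\end{equation}

Write $\vx_t=\vW_t-\vW^*$ and $\vd_t=\vx_{t+1}-\vx_t$, with $\vd_0=\mathbf0$. Lemmas~\ref{lem:mean} and~\ref{lem:conc} show that, near $\vW^*$ and for large batches, $\vG_t$ is close to
\begin{equation}\label{eq:model}
\vg_t=\vQ\vx_t+\sum_p\vS_p\vs_{p,t},\qquad\text{where}\quad \vs_{p,1}=\mathbf0,\quad\vs_{p,t+1}=(1-p)\vs_{p,t}+\vd_t .
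\end{equation}
At a constant velocity $\vd$, the lag $\vs_{p,t}$ tends to $\vd/p$. The force $-\vg_t$ then contains the friction term $-\sum_p\vS_p\vd/p$.

\begin{assumption}[admissible optimizer]\label{as:opt}
Let $\va_t=(1-\beta_1)\alpha/\sqrt{\vV_t}$. Along the run, $\vV_t\ge\beta_1^2\vV_{t-1}$ for $2\le t\le T$, and at least one of the following holds:
\[
\text{\rm(a)}\ \ \max_{t\le T}\|\va_t\|_\infty\le\frac{1-\beta_1}{6L};\qquad\quad
\text{\rm(b)}\ \ \|\va_1\|_\infty+\sum_{t=2}^T\|\va_t-\va_{t-1}\|_\infty\le\frac1{4L}.
\]
\end{assumption}

Nothing else is required of $h_t$. The optimizer may be tuned with full knowledge of the instance and of $\vW_1$. Condition (b) bounds a total variation like the one in Theorem 1 of \cite{NMX}, and it permits the large values of $\alpha$ that acceleration needs.

Throughout, $\eps=\|\vx_1\|_{\vQ}>0$ and $\Delta_t=F(\vW_t)-F(\vW^*)$. Let $H$ bound the derivatives of orders one to three of every $\ell_v$, for every $\widehat\vP$, when all arguments are within distance $1$ of $\vW^*$. A \emph{local constant} is a positive number that depends only on $T,\mu,H,d_{\max}$ and $N$. It has no further dependence on $n$, $B$ or the optimizer. We say that a statement holds \emph{locally for large batches} if there are local constants $\eps_0$ and $C$ such that, whenever $\eps\le\eps_0$, it holds with probability at least $1-C/(B\eps^2)$.

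\subsection{A General Case}

The first theorem limits how far any admissible method can move. Its proof is in Appendix~\ref{app}.

\begin{theorem}[Speed limit]\label{thm:key}
Under Assumptions~\ref{as:smooth}--\ref{as:opt}, let $\{\vW_t\}$ be generated by \eqref{eq:alg}. Locally for large batches, all $t\le T$ satisfy
\[
\|\vW_t-\vW_1\|_{\Gamma_T}^2\le\tfrac32\eps^2,\qquad
\frac L{T^2}\|\vW_t-\vW_1\|^2\le\tfrac32\eps^2,\qquad \|\vx_t\|_{\vQ}\le2\eps .
\]
One event, determined by the sampling alone, serves for all admissible optimizers.
\end{theorem}

When $\|\vx_t\|_{\vQ}\le2\eps$ and $\eps$ is small, Taylor's theorem gives a local constant $C'$ with
\begin{equation}\label{eq:taylor}
\big|\Delta_t-\tfrac12\|\vx_t\|_{\vQ}^2\big|\le C'\eps^3 .
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{as:smooth} and~\ref{as:samp}, suppose $\max\{\theta_T,\kappa/T^2\}\ge24$. There is a direction $\ve$ with $\|\ve\|_{\vQ}=1$ such that, locally for large batches, every admissible optimizer started at $\vW_1=\vW^*+\eps\ve$ has
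\[
\min_{t\le T}\Delta_t\ge\Delta_1/2 .
\]
\end{theorem}

\begin{proof}
Choose $\vR\in\{\Gamma_T,\,LT^{-2}\vI\}$ with $\vartheta:=\lambda_{\max}(\vQ^{-1}\vR)\ge24$, and choose $\ve$ with $\vR\ve=\vartheta\vQ\ve$ and $\|\ve\|_{\vQ}=1$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:key},
\[
\ip{\ve}{\vx_1-\vx_t}_{\vQ}=\vartheta^{-1}\ip{\ve}{\vx_1-\vx_t}_{\vR}\le\vartheta^{-1/2}\sqrt{3/2}\,\eps\le\eps/4 .
\]
Thus $\|\vx_t\|_{\vQ}^2\ge\frac9{16}\eps^2$, and \eqref{eq:taylor} gives the claim for small $\eps$.
\end{proof}

\subsection{Several Specific Optimizers}

Table~\ref{tab} lists sufficient conditions for admissibility of the five optimizers tested in \cite{NMX}, with a floor $\nu^2>0$ added to the adaptive preconditioners. For AMSGrad, $\va_t$ is nonincreasing, so its variation is at most $\|\va_1\|_1$. For AdaGrad we have $\vV_t\ge\vV_{t-1}/2$, and for Adam we have $\vV_t\ge\beta_2\vV_{t-1}$. The parameters $\alpha$ and $\nu$ may shrink with $\eps$, so Theorem~\ref{thm:lower} includes runs in which $\vV_t$ changes by arbitrarily large factors.

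\begin{table}[h]
\centering
\caption{Admissible settings. Here $\hat\vV_t=\beta_2\hat\vV_{t-1}+(1-\beta_2)\vG_t^2$ and $\hat\vV_0=\mathbf0$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Optimizer & $\vV_t$ & Sufficient for Assumption~\ref{as:opt}\\
\midrule
SGD, Heavy-Ball SGD & $\mathbf1$ & $(1-\beta_1)\alpha L\le1/4$\\
AMSGrad & $\nu^2+\max_{i\le t}\hat\vV_i$ & $\alpha L\le\nu/6$, or $(N+1)(1-\beta_1)\alpha L\le\nu/4$\\
AdaGrad & $\nu^2+\frac1t\sum_{i\le t}\vG_i^2$ & $\alpha L\le\nu/6$ and $\beta_1^2\le1/2$\\
Adam & $\nu^2+\hat\vV_t$ & $\alpha L\le\nu/6$ and $\beta_1^2\le\beta_2$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Heavy-Ball SGD Attains the Bound}

\begin{theorem}[Heavy-Ball SGD]\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:samp}, run \eqref{eq:alg} with $\vV_t=\mathbf1$, $\alpha=1/(4\sqrt{\mu L})$ and $\beta_1=1-\kappa^{-1/2}$. For every starting direction, locally for large batches,
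\[
\frac1T\sum_{t=1}^T\Delta_t\le\Big(\theta_T+\frac{9\sqrt\kappa}T\Big)\Delta_1 .
\]
\end{theorem}

\begin{remark}\label{rem:tight}
Suppose all positive $p_u$ equal $p$, and let $r=\lambda_{\max}(\vQ^{-1}\vS)$. Then $\theta_T=r/(2+pT)$. If $r\ge96$, Theorem~\ref{thm:lower} applies whenever $T\le\max\{\sqrt{\kappa/24},\,r/(48p)\}$. Theorem~\ref{thm:upper} gives a factor below $1/2$ whenever $T\ge36\sqrt\kappa+4r/p$. So on each such instance, the best admissible method needs
\[
\Theta\big(\sqrt\kappa+r/p\big)
\]
iterations to halve the excess loss from the worst direction, with absolute implied constants.
\end{remark}

\begin{proof}
Put $\gamma=1-\beta_1=\kappa^{-1/2}$. Here $\va_t=\mathbf1/(4L)$, so condition (b) holds and $\vG_t=-4L(\vd_t-\beta_1\vd_{t-1})$. On the event of Lemma~\ref{lem:conc} with $\delta=\sqrt\mu/(20T)$, Lemma~\ref{lem:energy} gives
\[
L\Big(\|\vd_T\|^2+\gamma\sum_{t<T}\|\vd_t\|^2\Big)\le\tfrac32\eps^2,\qquad\|\vx_t\|_{\vQ}\le2\eps,\qquad\|\vG_t-\vg_t\|\le\delta\eps\quad(t\le T).
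\]
Summation by parts, followed by $-\ip{\vd_T}{\vx_T}\le\frac\gamma2\|\vx_T\|^2+\frac1{2\gamma}\|\vd_T\|^2$, yields
\begin{align*}
\sum_{t=1}^T\ip{\vG_t}{\vx_t}
&=4L\Big(-\ip{\vd_T}{\vx_T}+\frac\gamma2\big(\|\vx_1\|^2-\|\vx_T\|^2\big)+\frac{1+\beta_1}2\sum_{t<T}\|\vd_t\|^2\Big)\\
&\le2\gamma\kappa\eps^2+6\eps^2/\gamma=8\sqrt\kappa\,\eps^2 .
\end{align*}
Replacing $\vG_t$ by $\vg_t$ changes the sum by at most $2T\delta\eps^2/\sqrt\mu=\eps^2/10$.

Now fix $p$ and let $\vY_t=\sum_{i\le t}\vs_{p,i}$. By \eqref{eq:model}, $\vx_t=\vx_1+\vs_{p,t}+p\vY_{t-1}$. With all inner products and norms taken with respect to $\vS_p$,
\begin{align*}
\sum_{t=1}^T\ip{\vx_t}{\vs_{p,t}}
&=\ip{\vx_1}{\vY_T}+\Big(1-\frac p2\Big)\sum_{t=1}^T\|\vs_{p,t}\|^2+\frac p2\|\vY_T\|^2\\
&\ge\ip{\vx_1}{\vY_T}+\frac{1+pT}{2T}\|\vY_T\|^2\ge-\frac{T\|\vx_1\|^2}{2+pT}.
\end{align*}
Summing over $p$ gives $\sum_t\ip{\vg_t}{\vx_t}\ge\sum_t\|\vx_t\|_{\vQ}^2-T\theta_T\eps^2$. Therefore $\frac1T\sum_t\|\vx_t\|_{\vQ}^2\le(\theta_T+8.1\sqrt\kappa/T)\eps^2$. Since $\theta_T\le\kappa$ is bounded by a local constant, \eqref{eq:taylor} completes the proof.
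\end{proof}

\subsubsection{Arbitrary Hyperparameters and Batch Sizes}

We say that $\vW^*$ \emph{interpolates} if $\nabla_{\vz}f(y_v,\vz_v(\vW^*))=\mathbf0$ for all $v\in\VL$. In this case we can drop Assumption~\ref{as:opt} and the large batches, provided that the optimizer is fixed as $\eps\to0$.

Call a method \emph{stationary} if $\vW_{t+1}-\vW_t$ is a function of $\vG_1,\dots,\vG_t$ that vanishes at zero and, for each $t$, satisfies
\begin{equation}\label{eq:stat}
\vW_{t+1}-\vW_t=-\sum_{i=1}^tc_{t-i}\vG_i+o\Big(\max_{i\le t}\|\vG_i\|\Big),
\end{equation}
where $c_0,c_1,\dots$ is an arbitrary real sequence. This includes Nesterov's method with constant parameters and any fixed scalar combination of momentum buffers. Every optimizer in Table~\ref{tab} is stationary for all values of its hyperparameters, with $c_i=(\alpha/\nu)(1-\beta_1)\beta_1^i$ and $\nu=1$ in the first row.

For $\vW_1=\vW^*+\eps\ve$, let $\dot\vx_t=\lim_{\eps\to0}\vx_t/\eps$ and $\phi(\zeta)=(1-\zeta)\sum_{t\ge1}\EE[\dot\vx_t]\zeta^{t-1}$. At an interpolating minimizer, Lemma~\ref{lem:gen} shows that the limits exist and that, as formal power series,
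\begin{equation}\label{eq:gen}
\Big(\vI+k\Big(\vQ+\sum_p\psi_p\vS_p\Big)\Big)(\ve-\phi)=k\vQ\ve,\qquad
k=\frac{\zeta\sum_ic_i\zeta^i}{1-\zeta},\quad\psi_p=\frac{1-\zeta}{1-(1-p)\zeta}.
\end{equation}

\begin{theorem}[Any fixed tuning]\label{thm:any}
Under Assumptions~\ref{as:smooth} and~\ref{as:samp}, suppose that $\vW^*$ interpolates. Fix any batch size and any optimizer in Table~\ref{tab}, with arbitrary hyperparameters. Let $\tau\in\{1,2,\dots\}$ be an independent geometric variable with mean $1+T/2$. If $\vW_1=\vW^*+\eps\ve$, where $\Gamma_T\ve=\theta_T\vQ\ve$ and $\|\ve\|_{\vQ}=1$, then
\[
\liminf_{\eps\to0}\frac{\EE[\Delta_\tau]}{\Delta_1}\ge\Big(\frac{2\theta_T}{1+2\theta_T}\Big)^2 .
\]
\end{theorem}

\begin{proof}
Convexity and interpolation give $\Delta_t\ge0$. By Fatou's lemma the left side is at least $\EE\|\dot\vx_\tau\|_{\vQ}^2$, which we may assume finite. At $\zeta=T/(T+2)$ all series in \eqref{eq:gen} then converge absolutely, with $\phi=\EE[\dot\vx_\tau]$, $k>0$ and $\sum_p\psi_p\vS_p=2\Gamma_T$. Hence
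\[
\ip{\ve}{\ve-\phi}_{\vQ}=(\vQ\ve)^\top(k^{-1}\vI+\vQ+2\Gamma_T)^{-1}\vQ\ve\le(\vQ\ve)^\top(\vQ+2\Gamma_T)^{-1}\vQ\ve=\frac1{1+2\theta_T}.
\]
Thus $\|\phi\|_{\vQ}\ge2\theta_T/(1+2\theta_T)$, and Jensen's inequality finishes the proof.
\end{proof}

\subsubsection{A Method of Period Two}

The next result shows that Theorem~\ref{thm:lower} cannot be extended to all methods that use the CVE gradient.

\begin{theorem}[Removing the drag]\label{thm:two}
Under Assumptions~\ref{as:smooth} and~\ref{as:samp}, suppose that all positive $p_u$ equal $p$. For $j\ge1$, set $\vW_{2j}=\vW_{2j-1}$, and obtain $\vW_{2j+1}$ by one heavy-ball step, with the parameters of Theorem~\ref{thm:upper} and the gradient estimate
\[
\widetilde\vG_j=\big(\vG_{2j}-(1-p)\vG_{2j-1}\big)/p .
\]
Locally for large batches, with constants that also depend on $p$, we have $\frac1{2T}\sum_{t=1}^{2T}\Delta_t\le(9\sqrt\kappa/T)\Delta_1$.
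\end{theorem}

\begin{proof}
Since $\vd_{2j-1}=\mathbf0$, we have $\vs_{p,2j}=(1-p)\vs_{p,2j-1}$, and so $\vg_{2j}-(1-p)\vg_{2j-1}=p\vQ\vx_{2j-1}$. Apply Lemma~\ref{lem:conc} with horizon $2T$ and accuracy $p\delta/2$, where $\delta=\sqrt\mu/(20T)$. Then the sequences $\vx_{2j-1}$ and $\widetilde\vG_j$ satisfy \eqref{eq:approx} for the model \eqref{eq:model} with $\vS=\mathbf0$. Given \eqref{eq:approx}, Lemma~\ref{lem:energy} and the proof of Theorem~\ref{thm:upper} are deterministic, and they use $L$ only as an upper bound on $\lambda_{\max}(\vQ+\vS)$. They therefore apply with $\theta_T=0$.
\end{proof}

\section{An Explicit Example}\label{sec:example}

\subsection{Construction}

Fix an integer $j\ge2$, and let $m=3j+1$ and $\lambda=(1+2\cos(2\pi j/m))/3$. Then $0<\lambda<1/5$, and $\lambda\to0$ as $j\to\infty$. The graph has six groups of $n/6$ nodes. Each group is a disjoint union of $m$-cycles, so $n$ can be any multiple of $6m$. There are five features, and each node has at most one nonzero feature:
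\begin{center}
\begin{tabular}{@{}lcccccc@{}}
\toprule
Group & 1&2&3&4&5&6\\
\midrule
Feature index&1&2&3&4&5&5\\
Value at position $u$ of a cycle&$\frac{\sqrt2}\lambda\cos\frac{2\pi ju}m$&$\lambda$&$\sqrt2\lambda$&$\lambda/\sqrt2$&$1$&$2$\\
\bottomrule
\end{tabular}
\end{center}
The network has one hidden unit, $\sigma=\tanh$ and $f(y,z)=(z-y)^2/2$. Both $\vW^{(0)}\in\mathbb R^5$ and $\vW^{(1)}\in\mathbb R$ are trained. Let $\vW^*=(0,0,0,0,1,1)$ and label every node with $y_v=\vz_v(\vW^*)$, so that $\vW^*$ interpolates. We use the fixed-size sampler with $D\in\{1,2\}$.

On a cycle, $\vP$ fixes constants. It multiplies the vector $\sqrt2\cos(2\pi ju/m)$, which has mean square one, by $\lambda$. At $\vW^*$ the hidden unit is zero on groups 1--4. Hence
\[
\vQ=\frac1n\sum_v\nabla\vz_v(\vW^*)\nabla\vz_v(\vW^*)^\top=\frac16\operatorname{diag}\big(\lambda^2,\lambda^2,2\lambda^2,\lambda^2/2,\vQ_0\big),
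\]
where $\vQ_0=\sum_{i=1}^2\mathbf q_i\mathbf q_i^\top$ and $\mathbf q_i=(i\operatorname{sech}^2i,\tanh i)^\top$. The eigenvalues of $\vQ_0$ are $0.053\ldots$ and $1.652\ldots$

The rows of $\Xi$ sum to zero, and $\vA_u$ is constant on each of groups 2--6. So only group 1 contributes to $\vS$. The mean of $D\in\{1,2\}$ values drawn without replacement from three has $1/D^2$ times their variance. It follows that the only nonzero entry of $\vS$ is $\vS[1,1]=(1-\lambda^2)/(6D^2)$. In particular $L=\lambda_{\max}(\vQ)$, so $\kappa$ is the condition number of the Hessian itself. With $J=n/B$,
\begin{equation}\label{eq:ex}
\frac2{\lambda^2}\le\kappa\le\frac4{\lambda^2},\qquad
\frac\kappa{17}\le r=\frac{\lambda^{-2}-1}{D^2}\le\kappa,\qquad\frac1{2J}\le p\le\frac3J .
\end{equation}
For fixed $j$ and $J$, the batch size can be made as large as we wish by adding cycles.

\subsection{Results}

The \emph{local rate} of a stationary method is $\rho=\sup_{\ve}\limsup_{t\to\infty}(\EE\|\dot\vx_t\|)^{1/t}$. By Fatou's lemma, any guarantee $\EE\|\vx_t\|\le C\bar\rho^{\,t}\|\vx_1\|$ that holds for all $t$ and all small $\vx_1$ has $\bar\rho\ge\rho$. With exact gradients, the heavy-ball method achieves $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ \cite{Pol}.

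\begin{theorem}[No acceleration]\label{thm:example}
The following statements hold for this GCN.
\begin{enumerate}
\item[(i)] If $\kappa\ge2000$ and $T\le J\kappa/2500$, the conclusion of Theorem~\ref{thm:lower} holds. Locally for large batches, Heavy-Ball SGD halves the average excess loss in $O(J\kappa)$ iterations. In the same sense, $O(\sqrt\kappa)$ iterations suffice without neighbor sampling, or with the method of Theorem~\ref{thm:two}.
\item[(ii)] There is an absolute constant $C_0$ such that, for every $B\le n$, every stationary method has
\[
\rho\ge1-\frac{C_0}{J\kappa}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:ex}, $\theta_T\ge\kappa/(17(2+3T/J))\ge24$. The upper bounds follow from Remark~\ref{rem:tight}, from Theorem~\ref{thm:upper} with $\widehat\vP=\vP$, and from Theorem~\ref{thm:two}.

(ii) Assume $\rho<1$. Since $\dot\vx_t$ is linear in $\ve$, we may take $\ve=(1,1,1,1,0,0)$. The components $\phi_1,\dots,\phi_4$ of $\phi$ are holomorphic for $|\zeta|<1/\rho$ and vanish at $\zeta=1$. With $\tilde k=k\lambda^2/6$, the first four equations of \eqref{eq:gen} are
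\[
\big(1+\tilde k(1+r\psi_p)\big)(1-\phi_1)=\tilde k,\qquad(1+\tilde k)\phi_2=(1+2\tilde k)\phi_3=(1+\tilde k/2)\phi_4=1 .
\]
Multiply by $\phi_2$ and use $\tilde k\phi_2=1-\phi_2$. This eliminates the coefficients of the optimizer:
\begin{equation}\label{eq:elim}
\big(1+r\psi_p(1-\phi_2)\big)(1-\phi_1)=1-\phi_2,\qquad(2-\phi_2)\phi_3=\phi_2,\qquad(1+\phi_2)\phi_4=2\phi_2 .
\end{equation}
By analytic continuation these identities hold for $|\zeta|<1/\rho$, the first one away from the pole of $\psi_p$. The last two show that $\phi_2$ never takes the value $2$ or $-1$ there.

Montel's theorem \cite{Sch} states that the holomorphic functions on the unit disc that omit two given values form a normal family. Such a family is equicontinuous at $0$ in the spherical metric. So there is an absolute $b\in(0,1)$ such that every function that omits $2$ and $-1$ and vanishes at $0$ has modulus at most $1/2$ on the closed disc of radius $b$. Applying this on the disc $|\zeta-1|<1-\rho$ gives
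\[
|\phi_2(\zeta)|\le1/2\qquad\text{for }|\zeta-1|\le b(1-\rho).
\]

Let $x_0=2p/(r+2-2p)$, and suppose that $x_0\le b(1-\rho)$. The function $\psi_p(1+x)=-x/(p-(1-p)x)$ is continuous on $[0,x_0]$ and equals $-2/r$ at $x_0$. Thus the real function $1+r\psi_p(1-\phi_2)$ equals $1$ at $\zeta=1$ and is at most $0$ at $\zeta=1+x_0$. It has a zero in $[1,1+x_0]$, where \eqref{eq:elim} forces $\phi_2=1$. This is a contradiction. Therefore $1-\rho<x_0/b\le2p/(br)\le102/(bJ\kappa)$ by \eqref{eq:ex}.
\end{proof}

\begin{remark}
Near $\vW^*$ we have $\|\nabla F(\vW_t)\|^2\ge\mu\Delta_t$. For large $\kappa$ and $T=\lfloor J\kappa/2500\rfloor$, part (i) therefore gives $\min_{t\le T}\|\nabla F(\vW_t)\|^2=\Omega(JL\Delta_1/T)$, in the stationarity measure of \cite{NMX}. A slowdown that is linear in $J$ thus persists however small the minibatch noise is.
\end{remark}

\section{Conclusion}\label{sec:conc}

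Near a nondegenerate minimizer of a smooth two-layer GCN with a convex loss and balanced sampling, the CVE bias is a friction that admissible Adam-type methods cannot overcome. We obtained matching large-batch bounds for these methods, and an example on which they need $\Theta(\kappa)$ epochs although $O(\sqrt\kappa)$ iterations are possible with the same gradients.

The analysis is local. It does not treat ReLU activations, deeper networks or unbalanced sampling. Adaptive methods that violate Assumption~\ref{as:opt} are covered only by Theorems~\ref{thm:any} and~\ref{thm:example}(ii), in a limit where their preconditioner becomes constant. The period-two rule multiplies the gradient noise by a factor of order $1/p$, and we make no claim about it for small batches.

\appendix
\section{Proofs of Lemmas and of Theorem~\ref{thm:key}}\label{app}

Assumptions~\ref{as:smooth} and~\ref{as:samp} are in force throughout. Once the sampling is fixed, $\vG_t$ is a $C^2$ function $\cG_t(\vx_1,\dots,\vx_t)$ that does not depend on the optimizer. Likewise, \eqref{eq:model} defines a linear function $\vg_t(\vx_1,\dots,\vx_t)$.

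\subsection{The First-Order Form of the Bias}

\begin{lemma}\label{lem:mean}
We have $\EE[\cG_t(\mathbf0)]=\mathbf0$. If $\xi_1,\dots,\xi_t$ are bounded random vectors and each $\xi_i$ is determined by the sampling before iteration $i$, then
\[
\EE\big[\cG_t'(\mathbf0)(\xi_1,\dots,\xi_t)\big]=\vg_t(\EE\xi_1,\dots,\EE\xi_t).
\]
\end{lemma}

\begin{proof}
In \eqref{eq:ell} put $\vW=\vW^*+\vx$ and $\overline\vW_u=\vW^*+\bar\vx_u$. The term added to $\vz_v(\vW)$ has mean exactly zero, and to first order it equals $\sum_u\Xi[v,u]\vA_u(\vx-\bar\vx_u)$. Expanding $f$ around $\vz_v(\vW)$ shows that, up to third-order terms,
\[
\frac1{|\VL|}\sum_{v\in\VL}\EE\,\ell_v=F(\vW^*)+\frac12\|\vx\|_{\vQ}^2+\frac1{2|\VL|}\sum_{v\in\VL}\EE\Big\|\sum_u\Xi[v,u]\vA_u(\vx-\bar\vx_u)\Big\|_{\Lambda_v}^2 .
\]
The left side is $C^3$. So its gradient in $\vx$ vanishes at the origin and has linear part $\vQ\vx+\sum_u\vS_{(u)}(\vx-\bar\vx_u)$, where
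\[
\vS_{(u)}=\frac1{|\VL|}\sum_{v\in\VL}\sum_{u'}\EE\big[\Xi[v,u']\,\Xi[v,u]\big]\vA_{u'}^\top\Lambda_v\vA_u .
\]
By Assumption~\ref{as:samp}, only nodes $u'$ with $p_{u'}=p_u$ contribute. Hence $\sum_{u:\,p_u=p}\vS_{(u)}=\vS_p$.

The sampling in iteration $t$ is independent of the past. The expectation in the lemma is therefore $\vQ\EE\xi_t+\sum_u\vS_{(u)}\EE[\xi_t-\xi_{\iota(u,t)}]$. For the same reason, $\EE\xi_{\iota(u,i+1)}=p_u\EE\xi_i+(1-p_u)\EE\xi_{\iota(u,i)}$. So $\EE[\xi_i-\xi_{\iota(u,i)}]$ starts at zero and obeys the recursion for $\vs_{p_u,i}$ in \eqref{eq:model}, with $\EE\xi_i$ in place of $\vx_i$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\delta>0$. There are constants $\eps_0$ and $C$, local apart from their dependence on $\delta$, with the following property. For $\eps\le\eps_0$, with probability at least $1-C/(B\eps^2)$, all $t\le T$ and all $\vx_1,\dots,\vx_t$ satisfy
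\begin{equation}\label{eq:approx}
\max_{i\le t}\|\vx_i\|_{\vQ}\le2\eps\quad\Longrightarrow\quad\|\vG_t-\vg_t\|\le\delta\eps .
\end{equation}
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ hides such constants. Let $Z$ be an entry of $\cG_t(\mathbf0)$ or of $\cG_t'(\mathbf0)$. It is an average of $B$ terms of size $O(1)$, one for each draw of iteration $t$. The Efron--Stein inequality \cite{BLM} bounds $\operatorname{Var}Z$ by half the sum, over the independent inputs, of the mean squared change in $Z$ when that input is resampled.

Let $b_w$ count the draws of iteration $t$ within distance two of node $w$. This variable is binomial with $\EE b_w\le d_{\max}^2$, because $B\le|\VL|$. Also $\sum_w\EE b_w\le d_{\max}^2B$. Therefore $\EE b_w^2=O(1)$ and $\sum_w\EE b_w^2=O(B)$.

Resampling row $w$ of $\widehat\vP$ in one iteration changes at most $b_w$ terms. Replacing a draw $w$ of an earlier iteration by $w'$ changes at most $b_w+b_{w'}$ terms, and $(w,w')$ is independent of the draws of iteration $t$. Resampling a draw of iteration $t$ changes one term. Hence $\operatorname{Var}Z=O(1/B)$.

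Take $\eps_0\le1$. By Lemma~\ref{lem:mean}, Chebyshev's inequality and a union bound, the following holds with probability $1-O(1/(B\eps^2))$. For all $t\le T$, we have $\|\cG_t(\mathbf0)\|\le\delta\eps/3$, and the linear map $\cG_t'(\mathbf0)-\vg_t$ takes values of norm at most $\delta\eps/3$ on the set in \eqref{eq:approx}. On that set the Taylor remainder of $\cG_t$ is $O(\eps^2)$, which is at most $\delta\eps/3$ for small $\eps_0$.
\end{proof}

\begin{lemma}\label{lem:gen}
If $\vW^*$ interpolates and the method is stationary, then the limits $\dot\vx_t$ exist and \eqref{eq:gen} holds.
\end{lemma}

\begin{proof}
Interpolation gives $\cG_t(\mathbf0)=\mathbf0$ for every outcome of the sampling. By induction and the chain rule, $\dot\vx_t$ exists, is bounded, is determined by the sampling before iteration $t$, and satisfies
\[
\dot\vx_{t+1}-\dot\vx_t=-\sum_{i\le t}c_{t-i}\,\cG_i'(\mathbf0)(\dot\vx_1,\dots,\dot\vx_i).
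\]
Take expectations and apply Lemma~\ref{lem:mean}. With $\vd_t$, $\vs_{p,t}$ and $\vg_t$ computed from the sequence $\EE\dot\vx_t$, we get
\[
\phi-\ve=\sum_{t\ge1}\vd_t\zeta^t=-k(1-\zeta)\sum_{t\ge1}\vg_t\zeta^{t-1}.
\]
By \eqref{eq:model}, $(1-\zeta)\sum_t\vs_{p,t}\zeta^{t-1}=\psi_p(\phi-\ve)$. Thus $\ve-\phi=k\big(\vQ\phi+\sum_p\psi_p\vS_p(\phi-\ve)\big)$, which rearranges to \eqref{eq:gen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

The next three lemmas are deterministic. Set $\omega=0$ under condition (a) and $\omega=\beta_1$ under condition (b). If both conditions hold, either choice is valid. To treat the Hessian like the other terms in \eqref{eq:model}, we add the index $p=0$, with $\vS_0=\vQ$ and $\vs_{0,t}=\vx_t$. Define $\vm_{p,t}=(\vs_{p,t}+\vs_{p,t+1})/2$ and
\[
E_{p,t}=\frac12\|\vs_{p,t}\|_{\vS_p}^2+\frac p{1-p/2}\sum_{i<t}\|\vm_{p,i}\|_{\vS_p}^2,\qquad
\cE_t=\sum_{p\ge0}E_{p,t},\qquad
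\cD_t=\|\vd_t\|^2+(1-\omega)\sum_{i<t}\|\vd_i\|^2 .
\]
Then $\cE_1=\eps^2/2$, and the Cauchy--Schwarz inequality gives $\|\vg_t\|^2\le2L\cE_t$.

\begin{lemma}\label{lem:plant}
Every sequence $\{\vx_t\}$ satisfies $\sum_{i=1}^t\ip{\vg_i}{\vd_i+\omega\vd_{i-1}}\ge\cE_{t+1}-\eps^2-L\cD_t$.
\end{lemma}

\begin{proof}
Fix $p\ge0$, drop it from the subscripts, and use the inner product of $\vS_p$. Let $c=1-p/2\in[1/2,1]$. The recursion $\vs_{i+1}=(1-p)\vs_i+\vd_i$ gives
\begin{equation}\label{eq:mid}
\vd_i=c(\vs_{i+1}-\vs_i)+p\vm_i,\qquad c\vs_i=\vm_i-\vd_i/2,\qquad c\vs_{i+1}=(1-p)\vm_i+\vd_i/2 .
\end{equation}
The first identity shows that $\ip{\vm_i}{\vd_i}=c(E_{i+1}-E_i)$. The other two then give
\[
\ip{\vs_i}{\vd_i}=E_{i+1}-E_i-\frac{\|\vd_i\|^2}{2c},\qquad
\ip{\vs_{i+1}}{\vd_i}=(1-p)(E_{i+1}-E_i)+\frac{\|\vd_i\|^2}{2c}.
\]
Consequently,
\[
\sum_{i=1}^t\ip{\vs_i}{\vd_i+\omega\vd_{i-1}}=E_{t+1}-E_1+\omega(1-p)(E_t-E_1)-\frac1{2c}\Big(\|\vd_t\|^2+(1-\omega)\sum_{i<t}\|\vd_i\|^2\Big).
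\]
Use $E_t\ge0$ and $2c\ge1$, sum over $p\ge0$, and recall that $\vQ+\vS\preceq L\vI$.
\end{proof}

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{as:opt}, the update \eqref{eq:alg} satisfies, for all $t\le T$,
\[
-\sum_{i=1}^t\ip{\vG_i}{\vd_i+\omega\vd_{i-1}}\ge3L\cD_t-\frac1{16L}\max_{i\le t}\|\vG_i\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta_1$, $\va_0=\va_1$, $\vpi_i=\vM_i/(1-\beta)$ and $K_i=\ip{\va_i}{\vpi_i^2}$. Then $\vG_i=\vpi_i-\beta\vpi_{i-1}$, $\vd_i=-\va_i\odot\vpi_i$, $K_0=0$ and $K_i\ge\|\vd_i\|^2/\|\va_i\|_\infty$. The condition on $\vV_i$ says that $\beta\va_i\le\va_{i-1}$. Hence $\beta\va_i\le\sqrt{\beta\,\va_i\odot\va_{i-1}}$, and
\begin{equation}\label{eq:cross}
\beta\ip{\va_i}{|\vpi_i\odot\vpi_{i-1}|}\le\frac{\sqrt\beta}2(K_i+K_{i-1}).
\end{equation}

Under (a), we use $-\ip{\vG_i}{\vd_i}=K_i-\beta\ip{\va_i}{\vpi_i\odot\vpi_{i-1}}$. By \eqref{eq:cross}, the sum over $i\le t$ is at least $(1-\sqrt\beta)\sum_iK_i\ge\frac{1-\beta}2\sum_iK_i\ge3L\cD_t$.

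Under (b), we use
\[
-\ip{\vG_i}{\vd_i+\beta\vd_{i-1}}=K_i-\beta^2K_{i-1}+\beta\ip{\va_{i-1}-\va_i}{\vpi_i\odot\vpi_{i-1}} .
\]
In the coordinates where $\va_i\le\va_{i-1}$, apply $\beta\vpi_i\odot\vpi_{i-1}\ge-\vG_i^2/4$. In the others, apply $\va_i-\va_{i-1}\le(1-\beta)\va_i$ and \eqref{eq:cross}. The last term of the display is then at least
\[
-\frac14\|\va_i-\va_{i-1}\|_\infty\|\vG_i\|^2-\frac{(1-\beta)\sqrt\beta}2(K_i+K_{i-1}).
\]
After summing over $i\le t$, the coefficient of $K_t$ is $1-(1-\beta)\sqrt\beta/2\ge3/4$. The coefficient of each earlier $K_i$ is $(1-\beta)(1+\beta-\sqrt\beta)\ge\frac34(1-\beta)$. Condition (b) gives $K_i\ge4L\|\vd_i\|^2$ and $\sum_i\|\va_i-\va_{i-1}\|_\infty\le1/(4L)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:opt}, suppose that \eqref{eq:approx} holds with $\delta=\sqrt\mu/(20T)$. Then $\cE_{t+1}+L\cD_t\le\frac32\eps^2$ for $0\le t\le T$. In particular, $\|\vx_t\|_{\vQ}\le2\eps$ and $\|\vG_t-\vg_t\|\le\delta\eps$ for $1\le t\le T$.
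\end{lemma}

\begin{proof}
The case $t=0$ is immediate. Suppose that the bound holds for all indices below $t$. Then $\|\vd_i\|^2\le3\eps^2/(2L)$ for $i<t$, and $\|\vx_i\|_{\vQ}^2\le2\cE_i\le3\eps^2$ for $i\le t$. So \eqref{eq:approx} applies, and $\|\vG_i\|\le\sqrt{3L}\,\eps+\delta\eps\le2\sqrt L\,\eps$ for $i\le t$. Moreover,
\[
\sum_{i=1}^t\ip{\vg_i-\vG_i}{\vd_i+\omega\vd_{i-1}}\le\delta\eps\|\vd_t\|+2T\delta\eps^2\sqrt{\frac3{2L}}\le L\|\vd_t\|^2+\frac{\eps^2}{1600}+\frac{\eps^2}8\le L\cD_t+\frac{\eps^2}4 .
\]
Combining this with Lemmas~\ref{lem:plant} and~\ref{lem:opt} gives
\[
\cE_{t+1}-\eps^2-L\cD_t\le-3L\cD_t+\frac{\eps^2}4+L\cD_t+\frac{\eps^2}4,
\]
which is the bound for $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Work on the event of Lemma~\ref{lem:conc} with $\delta=\sqrt\mu/(20T)$. Lemma~\ref{lem:energy} gives the third inequality. It also gives $L\|\vd_i\|^2\le\frac32\eps^2$, which implies the second. For $p>0$, summing the first identity in \eqref{eq:mid} gives $\vx_t-\vx_1=c\vs_{p,t}+p\sum_{i<t}\vm_{p,i}$. By the Cauchy--Schwarz inequality,
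\[
\|\vx_t-\vx_1\|_{\vS_p}^2\le\big(2c^2+cp(t-1)\big)E_{p,t}\le(2+pT)E_{p,t}.
\]
Divide by $2+pT$ and sum over $p>0$ to get $\|\vx_t-\vx_1\|_{\Gamma_T}^2\le\cE_t\le\frac32\eps^2$.
\end{proof}

\end{document}
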